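# Lower Bounds for Casting Monotone Complementarity as Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of a mapping $F$ are needed to compute, exactly and at one point, a convex function whose minimizer solves the nonlinear complementarity problem for $F$. Let $F$ range over the smooth strongly monotone mappings of $R^n$ with condition number at most $\kappa\ge2$, where $n\ge\kappa^{30}$. Every convex or pseudoconvex reformulation in the original variables then needs at least a constant times $\kappa\ln n$ evaluations of $F$ per function value in the worst case. That many evaluations already solve the problem to relative accuracy $n^{-\Omega(1)}$. Even a star-convex reformulation needs a constant times $\kappa$. The bounds hold for adaptive and randomized procedures, and for deterministic procedures that receive all derivatives of $F$. The order $\kappa\ln n$ is attained by a randomized procedure. If no bound on the condition number is given, then no deterministic procedure with a bounded number of evaluations describes the solution by a convex inequality. This last result holds even for $n=1$ and with any finite number of auxiliary variables.

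## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for an $x$ with

$$F(x)\ge0,\qquad x\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Mangasarian and Solodov [9] showed that for $\alpha>1$ its solutions are the zeros of a nonnegative function, the implicit Lagrangian

$$M(x,\alpha)=x^TF(x)+\frac1{2\alpha}\Big(\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2\Big). \tag{1.2}$$

This function uses only the original variables, and each of its values takes one evaluation of $F$. They asked when its local minima are global, and when it is convex or pseudoconvex.

The first question is well understood. Stationary points of $M$ are solutions when $\nabla F$ is positive definite [18], and a necessary and sufficient condition is given in [4].

The positive answers to the second question use special structure. Peng [13] gave sufficient conditions; for instance, $M$ is convex when $F$ is affine and strongly monotone and $\alpha$ is large. Convex programs with auxiliary variables are known for a class containing the monotone affine problems [1], and for mappings supplied with a conic representation [6]. For general monotone $F$ the dual gap function [2] is convex, but each of its values involves $F$ on the whole orthant. On the negative side, Miri and Effati [11] showed that a two-variable complementarity function cannot be pseudoconvex.

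This leaves open whether some other formula, using $F$ and its derivatives at a few well-chosen points, turns every monotone NCP into a convex problem. We show that no such formula exists, and we measure what convexity costs. Consider strongly monotone problems with condition number $\kappa\ge2$ in dimension $n\ge\kappa^{30}$. The least number of evaluations of $F$ per function value, for a function of the original variables, is as follows.

| Property required of the function | Evaluations of $F$ |
|---|---|
| The solution is the only stationary point | $1$, by (1.2) and [18] |
| Moving halfway to the solution lowers the value | $\Theta(\kappa)$ |
| Convex or pseudoconvex, with the solution as sole minimizer | $\Theta(\kappa\ln n)$, randomization allowed |

For comparison, $O(\kappa\ln(1/\theta))$ evaluations reduce the distance to the solution by a factor $\theta$. So one value of a convex reformulation costs as much as an accurate solution of the NCP itself. The cost is unbounded in $n$ even for $\kappa=2$.

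Section 2 defines the model and states the lower bounds (Theorem 2.2). Section 3 shows that a procedure making $k$ evaluations in high dimension behaves like one making a single evaluation in the plane. Section 4 derives contradictions in the plane. Section 5 shows that the bounds are sharp. Section 6 treats auxiliary variables (Theorem 6.1), and Section 7 lists what remains open.

Several tools are borrowed. The passage between monotone mappings and contractions, combined with Kirszbraun's theorem [7], goes back to Minty [10]. Hiding directions from matrix-vector products is a standard device in complexity theory [12, 15]. Section 5 uses Tseng's iteration [16] and rounding on shifted grids [3, 14, 17].

A word about notation. The norm $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $x_+$ is the projection of $x$ on $R^n_+$. Expectation is $\mathbb E$, and the constants in $O(\cdot)$ are absolute. For $\kappa\ge2$, $\mathcal F(n,\kappa)$ is the set of $C^\infty$ mappings satisfying

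$$(y-x)^T(F(y)-F(x))\ge\|y-x\|^2,\qquad \|F(y)-F(x)\|\le\kappa\|y-x\|\qquad\forall x,y\in R^n .$$

For such $F$ the NCP has a unique solution, denoted $\bar x$. We fix a $C^\infty$ function $\chi:R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$.

## 2. The Cost of a Reformulation

A *procedure* for $\mathcal F(n,\kappa)$ receives $x\ge0$, queries $F$ at finitely many points of $R^n$, and returns a real number $\Phi_F(x)$. Each query point, and the decision to stop, is a Borel function of $x$, the earlier answers and a random seed $\omega$. The seed is drawn once, independently of $F$, and is used for every $x$. The procedure may depend on $n$ and $\kappa$, and all computation other than queries is free.

For $n\ge2$ and a positive integer $k$, the procedure has *cost* $k$ if, for each $F$ and $x$, it makes more than $k$ queries with probability at most $1/n$. A deterministic procedure of cost $k$ therefore never makes more than $k$ queries. In the lower bounds, a deterministic procedure may also receive all derivatives of $F$ at each query point.

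We consider two properties, each required for every seed and every $F\in\mathcal F(n,\kappa)$:

$$\Phi_F\big(\tfrac12(x+\bar x)\big)<\Phi_F(x)\qquad\forall x\ge0,\ x\ne\bar x, \tag{2.1}$$

$$\Phi_F\big(\tfrac12(x+y)\big)\le\max\{\Phi_F(x),\Phi_F(y)\}\qquad\forall x,y\ge0. \tag{2.2}$$

**2.1 Remark** Suppose $\bar x$ is the only minimizer of $\Phi_F$ on $R^n_+$. Both properties hold if $\Phi_F$ is convex or pseudoconvex there [8]. Property (2.1) also holds if $\Phi_F$ is star-convex or quasar-convex, two weaker conditions under which accelerated gradient methods work [5].

Constrained reformulations are covered too. Suppose a procedure computes convex functions $f$ and $g$ such that $\bar x$ is the unique solution of $\min\{f(x)\mid g(x)\le0,\ x\ge0\}$. Put $\Phi_F=\arctan f$ where $g\le0$, and $\Phi_F=2+g$ where $g>0$. Then (2.1) and (2.2) hold.

Our principal result is the following.

**2.2 Theorem** There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge2$ and $n\ge\kappa^{30}$, and let a procedure for $\mathcal F(n,\kappa)$ have cost $k$.

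(i) If it satisfies (2.1), then $k\ge c_0\kappa$.

(ii) If it satisfies (2.1) and (2.2), then $k\ge c_0\kappa\ln n$.

No continuity, growth condition or error bound is assumed for $\Phi_F$. The proof occupies the next two sections.

## 3. Reduction to the Plane

Put

$$\beta=\frac{\kappa+1}2,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad\gamma=q^{10},$$

$$b=(1-\gamma^2)^{-1/2},\qquad\varepsilon=(q^2-\gamma^2)^{1/2},\qquad\lambda=0.99\,\varepsilon b\gamma^k .$$

Since $\kappa\ge2$, we have $1/\kappa\le\ln(1/q)\le4/\kappa$ and

$$\frac1{1-\gamma}\le\kappa,\qquad \varepsilon\ge q-\gamma\ge q-q^2\ge\frac1{3\kappa},\qquad e^{10k/\kappa}\le\gamma^{-k}\le e^{40k/\kappa}. \tag{3.1}$$

If $T$ is $C^\infty$ and $q$-Lipschitz, then $\beta(I-T)\in\mathcal F(n,\kappa)$, because $\beta(1-q)=1$ and $\beta(1+q)=\kappa$.

**3.1 Lemma** Let $Y\subset R^n$ be finite, and let $t:Y\to R^n$ satisfy $\|t(y)-t(y')\|<q\|y-y'\|$ for $y\ne y'$. Then some $F\in\mathcal F(n,\kappa)$ satisfies $F(x)=\beta(x-t(y))$ for all $x$ near $y$, for each $y\in Y$.

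**Proof** For small $r>0$, the mapping equal to $t(y)$ on the ball of radius $2r$ about each $y\in Y$ is $q$-Lipschitz. Kirszbraun's theorem states that a Lipschitz mapping from a subset of $R^n$ into $R^n$ extends to all of $R^n$ with the same constant. Convolve such an extension with a smooth probability density supported in the ball of radius $r$. Call the result $T$ and take $F=\beta(I-T)$. $\square$

The next lemma says that $k$ products with a random orthogonal matrix $U$ reveal neither $U^{-1}e$ nor a direction $U^le$ that is $k$ or more steps ahead of $e$ in time for it to be queried.

**3.2 Lemma** Let $U$ be uniformly distributed on the orthogonal group of $R^n$. For $j=1,\dots,k$, let $v_j$ be a Borel function of $Uv_1,\dots,Uv_{j-1}$ and of a random element independent of $U$. Let $P$ be the orthogonal projector on the span of $v_1,\dots,v_k$. Then for each fixed unit vector $e$ and each integer $l\ge k$,

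$$\mathbb E\|PU^le\|\le\frac{4kl}{\sqrt n},\qquad \mathbb E\|PU^Te\|\le\frac{4k}{\sqrt n}.$$

**Proof** Condition on the independent element. For the first inequality we may assume $4kl<\sqrt n$, so that $K:=k+l+1\le n/2$. Apply the Gram-Schmidt process to

$$v_1,\dots,v_k,\ e,\ Ue,\dots,U^le$$

to obtain orthonormal vectors $g_1,\dots,g_K$. Whenever a vector depends on its predecessors, choose a new orthogonal unit vector by a fixed Borel rule.

Each $g_j$ is determined by $Ug_1,\dots,Ug_{j-1}$. Given these vectors, invariance of the law of $U$ shows that $Ug_j$ is uniform on the unit sphere of their orthogonal complement. Hence

$$\mathbb E(g_i^TUg_j)^2\le\frac1{n-j+1}\le\frac2n\qquad\text{for }i\le j .$$

Let $B=(g_i^TUg_j)$ and $\eta^2=\sum_{i\le j}B_{ij}^2$. Then $\|B\|\le1$ and $\mathbb E\eta\le(K+1)/\sqrt n\le4l/\sqrt n$.

Let $P_j$ keep the first $j$ coordinates of a vector in $R^K$. For a unit vector $x$, split $x$ into $P_{j-1}x$ and the remainder. The remainder enters $P_jBx$ only through entries on or above the diagonal, so

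$$\|P_jBx\|\le\|P_{j-1}x\|+\eta .$$

The coordinate vectors $x^i$ of $U^ie$, $0\le i\le l$, are unit vectors with $x^{i+1}=Bx^i$. Applying the last inequality $k$ times gives $\|PU^le\|\le\|P_kx^l\|\le k\eta$. This proves the first inequality.

For the second we may assume $k\le n/2$. Then $\|PU^Te\|^2\le\sum_{j\le k}(e^TUg_j)^2$, and this sum has expectation at most $2k/n$. $\square$

A *state* is a pair $\sigma=(z,w)\in R^2\times R^2$. One may think of $w$ as the value at $z$ of an unknown contraction of the plane. Two states $(z,w)$ and $(z',w')$ are *compatible* if

$$\|z-z'\|\ge1,\qquad\|w-w'\|\le\lambda\|z-z'\| .$$

**3.3 Proposition** There is an absolute constant $Q_0$ for which the following holds. Let a procedure of cost $k$ satisfy (2.1), and let $\Sigma$ be a finite set of states. Let $Q$ be at least as large as $Q_0$, $\kappa$, $k$, $\gamma^{-k}$, $|\Sigma|$, and all $\|z\|,\|w\|$ with $(z,w)\in\Sigma$. Suppose $n\ge Q^{28}$.

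Then there is a function $V:\Sigma\to R$ such that, for all pairwise compatible $\sigma=(z,w)$, $\sigma'=(z',w')$, $\sigma''=(z'',w'')$ in $\Sigma$ with $z=\frac12(z'+z'')$:

(a) $V(\sigma)<V(\sigma')$ if $w''=z''$;

(b) $V(\sigma)\le\max\{V(\sigma'),V(\sigma'')\}$ if the procedure also satisfies (2.2).

**Proof** Put $r=Q^5$, $\delta=Q^{-9}$ and $L=n^2Q^2$. We take $Q_0$ large enough for the numerical estimates below.

*Step 1: A run for each state.* Let $U$ be a uniform orthogonal matrix and let $c$ be uniform on $[L,2L]^n$, with $U$, $c$ and $\omega$ independent. Let $E$ consist of the first two columns of the identity, and put

$$G=(I-\gamma U)^{-1}E=\sum_{j\ge0}\gamma^jU^jE,\qquad a(z)=c+Gz .$$

The affine mapping $a$ is injective. Since $\|G\|\le Q$, we have $a(z)\ge0$ for every state in $\Sigma$. For $\sigma=(z,w)\in\Sigma$ define

$$T_\sigma(y)=c+\gamma U(y-c)+\chi\big(\|y-a(z)\|/r\big)Ew . \tag{3.2}$$

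In terms of $v=y-a(z)$ this reads

$$T_\sigma(y)=a(z)+\gamma Uv+E\big(\chi(\|v\|/r)w-z\big). \tag{3.3}$$

The Lipschitz constant of $T_\sigma$ is at most $\gamma+2Q/r<q$. Hence $F_\sigma:=\beta(I-T_\sigma)$ belongs to $\mathcal F(n,\kappa)$.

The *run of $\sigma$* is the computation at $x=a(z)$ in which each query $y$ is answered by $F_\sigma(y)$. It makes more than $k$ queries with probability at most $1/n$.

If the procedure is deterministic and asks for derivatives, we report the Jacobian $\beta I$ and zero higher derivatives. By Lemma 3.1, any finite list of these answers comes from a member of $\mathcal F(n,\kappa)$. So in this case the run always stops within $k$ queries.

*Step 2: Choice of $U$, $c$ and $\omega$.* We claim that with positive probability every run makes at most $k$ queries,

$$\|G^TU^{-l}G-\gamma^lb^2I\|\le\delta\quad(l=0,k),\qquad\|E^TUG\|\le\delta, \tag{3.4}$$

and each query $y=a(z)+v$ in the run of each $(z,w)\in\Sigma$ satisfies

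$$\|G^TU^{-k}v\|\le\delta\|v\|,\qquad\|E^TUv\|\le\delta\|v\|. \tag{3.5}$$

Apply Lemma 3.2 with a single fixed vector $v_1$ to each entry of $E^TU^mE$, transposing when $m<0$. This gives $\mathbb E\|E^TU^mE\|\le16|m|/\sqrt n$ for every integer $m\ne0$. Now

$$G^TU^{-l}G=\sum_{i,j\ge0}\gamma^{i+j}E^TU^{j-i-l}E,\qquad E^TUG=\sum_{j\ge0}\gamma^jE^TU^{j+1}E .$$

The terms with $j=i+l$ in the first sum add up to $\gamma^lb^2I$. Since $\sum\gamma^j\le Q$ and $\sum j\gamma^j\le Q^2$, each left side in (3.4) has expectation $O(Q^3/\sqrt n)$.

Next fix a state. Given $U$, the point $a(z)$ is uniform on a translate of the cube by a vector of length at most $Q^2$. So the law of $(U,a(z),\omega)$ is within total variation distance $nQ^2/L=1/n$ of a law under which the three are independent.

Under that law, (3.3) shows that the first $k$ displacements $v$ of the run, padded with zeros if necessary, satisfy the hypothesis of Lemma 3.2. If $P$ projects on their span, then

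$$\mathbb E\|PU^kG\|\le\sum_{j\ge0}\gamma^j\,\frac{8k(k+j)}{\sqrt n}=O(Q^3/\sqrt n),\qquad\mathbb E\|PU^TE\|\le\frac{8k}{\sqrt n}.$$

By Markov's inequality and a union bound over $\Sigma$, the claim fails with probability at most

$$O\big(Q^4/(\delta\sqrt n)\big)+2Q/n=O(1/Q)<1 .$$

Fix $U$, $c$ and $\omega$ for which the claim holds. Let $V(\sigma)$ be the output of the run of $\sigma$. Let $Y_\sigma$ consist of its query points together with $a(z)$. Then (3.5) holds throughout $Y_\sigma$.

*Step 3: Compatible states have consistent runs.* Let $\sigma=(z,w)$ and $\sigma'=(z',w')$ be compatible. Take $y=a(z)+v\in Y_\sigma$ and $y'=a(z')+v'\in Y_{\sigma'}$, and put

$$\Delta=y-y'=G(z-z')+v-v',\qquad d=\|z-z'\|,\qquad u=\chi(\|v\|/r)w-\chi(\|v'\|/r)w' .$$

By (3.2), $T_\sigma(y)-T_{\sigma'}(y')=\gamma U\Delta+Eu$. We show that

$$\|\gamma U\Delta+Eu\|\le q\|\Delta\|,\quad\text{with strict inequality if }\Delta\ne0. \tag{3.6}$$

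**Case 1:** $\|v\|\ge2r$ and $\|v'\|\ge2r$. Then $u=0$, and (3.6) follows from $\gamma<q$.

**Case 2:** One of $\|v\|,\|v'\|$ is below $2r$ and the other exceeds $4r$. Then $\|\Delta\|\ge2r-2Q^2\ge r$. Hence $\|u\|\le2Q<(q-\gamma)\|\Delta\|$, which gives (3.6).

**Case 3:** $\|v\|\le4r$ and $\|v'\|\le4r$. By (3.4), (3.5) and $d\ge1$,

$$\|G^TU^{-k}\Delta\|\ge\gamma^kb^2d-9\delta rd\ge(1-9Q^{-3})\gamma^kb^2d .$$

Also $\|G\|\le b(1+\delta)$ by (3.4) with $l=0$. Therefore the two points are separated:

$$\gamma^kbd\le1.001\|\Delta\|,\qquad\text{and so}\qquad 1\le d\le2Q\|\Delta\|. \tag{3.7}$$

Using compatibility, $|\chi'|\le2$, (3.7) and $\varepsilon\ge1/(3Q)$, we get

$$\|u\|\le\lambda d+\frac{2Q}r\big(\|\Delta\|+Qd\big)\le\big(0.991\,\varepsilon+5Q^{-2}\big)\|\Delta\|\le0.995\,\varepsilon\|\Delta\| .$$

Moreover, (3.4), (3.5) and (3.7) give $\|E^TU\Delta\|\le9\delta rd\le18Q^{-3}\|\Delta\|$. Consequently

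$$\|\gamma U\Delta+Eu\|^2\le\big(\gamma^2+0.995^2\varepsilon^2+36Q^{-3}\varepsilon\big)\|\Delta\|^2<(\gamma^2+\varepsilon^2)\|\Delta\|^2=q^2\|\Delta\|^2 .$$

The three cases cover all possibilities, so (3.6) holds.

*Step 4: Conclusion.* Take three pairwise compatible states. By (3.6), and because each $T_\sigma$ has Lipschitz constant below $q$, the rule $t=T_\sigma$ on $Y_\sigma$ is well defined on the union of their three sets and satisfies the hypothesis of Lemma 3.1. The resulting $F$ reproduces all three runs. Hence

$$\Phi_F(a(z))=V(\sigma),\qquad\Phi_F(a(z'))=V(\sigma'),\qquad\Phi_F(a(z''))=V(\sigma'').$$

Since $a$ is affine, (2.2) gives (b). If $w''=z''$, then (3.3) with $v=0$ gives $F(a(z''))=0$. As $a(z'')\ge0$, this point is $\bar x$. It differs from $a(z')$, so (2.1) gives (a). $\square$

## 4. Proof of the Lower Bounds

We shall use the identity

$$\varepsilon^2b^2=\frac{q^2-q^{20}}{1-q^{20}}=1-\frac1{1+q^2+\dots+q^{18}} . \tag{4.1}$$

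This quantity is at least $0.1$ because $q\ge1/3$, and it tends to $0.9$ as $\kappa\to\infty$.

For part (i) we exhibit a closed path along which $V$ decreases at every step.

**Proof of Theorem 2.2(i)** By (3.1) and (4.1), there are absolute constants $\kappa_0\ge\max\{Q_0,12\}$ and $c_1\in(0,1)$ such that $\kappa\ge\kappa_0$ and $k\le c_1\kappa$ imply $\lambda\ge\sqrt3/2$ and $\gamma^{-k}\le2$. Suppose that $\kappa\ge\kappa_0$ and $k\le c_1\kappa$.

Let $z_0,\dots,z_5$ be the successive vertices of a regular hexagon of side one centered at the origin, with indices taken modulo 6. Put

$$w_l=\tfrac12(z_l+z_{l+1}),\qquad s_l=2z_{l+1}-z_l .$$

Since $z_{l+2}=z_{l+1}-z_l$, we have $s_l=2w_{l+1}$. Thus

$$\|w_l-w_{l+1}\|=\|w_{l+1}-s_l\|=\tfrac{\sqrt3}2,\qquad\|w_l-s_l\|=\tfrac32,$$

$$\|z_l-z_{l+1}\|=\|z_{l+1}-s_l\|=1,\qquad\|z_l-s_l\|=2 .$$

So the states $(z_{l+1},w_{l+1})$, $(z_l,w_l)$ and $(s_l,s_l)$ are pairwise compatible, and $z_{l+1}=\frac12(z_l+s_l)$.

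Apply Proposition 3.3(a) to these twelve states with $Q=\kappa$. It gives $V(z_{l+1},w_{l+1})<V(z_l,w_l)$ for every $l$ modulo 6, which is impossible. Hence $k>c_1\kappa$ whenever $\kappa\ge\kappa_0$. For $\kappa<\kappa_0$ we have $k\ge1>\kappa/\kappa_0$. $\square$

For part (ii) the number $\lambda$ may be very small. We show that (b) makes the maximum of $V(\cdot,w)$ over a large disc almost independent of $w$, and that this contradicts (a).

**Proof of Theorem 2.2(ii)** By (4.1), $\lambda\ge0.3\gamma^k$. Put $h=\lceil60\gamma^{-k}\rceil+1$, so that $\lambda(h-1)\ge18$. Let $\Sigma$ consist of all $(z,w)\in Z^2\times Z^2$ with $\|z\|,\|w\|\le16h^2$.

Since $|\Sigma|=O(h^8)$, (3.1) allows us to take $Q=C_1\kappa\gamma^{-8k}$ with an absolute constant $C_1$. Suppose that $n\ge Q^{28}$, and let $V$ be given by Proposition 3.3. For $p\in Z^2$ and $t\ge0$ with $\|p\|+t\le16h^2$, define

$$m(p,t,w)=\max\{V(z,w)\mid z\in Z^2,\ \|z-p\|\le t\}.$$

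We first show that, whenever both sides are defined,

$$m(p,t,w)\le m(p,t+2,w')\qquad\text{if }t\ge h^2\text{ and }\|w-w'\|\le18. \tag{4.2}$$

Given $z\in Z^2$ with $\|z-p\|\le t$, take a vector of length $h$ orthogonal to $z-p$ and round it to a nearest $e\in Z^2$. Then $h-1\le\|e\|\le h+1$ and $|e^T(z-p)|\le t$. Hence

$$\|z\pm e-p\|^2\le t^2+2t+(h+1)^2\le(t+2)^2 .$$

The states $(z,w)$, $(z+e,w')$ and $(z-e,w')$ are pairwise compatible, so (b) gives (4.2).

Now let $w\in Z^2$ with $\|w\|\le16h^2$. Round the coordinates of $iw/h^2$ toward zero, for $i=0,\dots,h^2$. This joins $0$ to $w$ by $h^2$ lattice steps of length at most $16+\sqrt2<18$. Apply (4.2) along this path in either direction. For $t\ge h^2$ and $\|p\|+t\le14h^2$ we obtain

$$m(p,t,0)\le m(p,t+2h^2,w),\qquad m(p,t,w)\le m(p,t+2h^2,0). \tag{4.3}$$

Let $p$ maximize $V(\cdot,0)$ over the lattice points of norm at most $8h^2$. By (b), applied at the origin and its neighbors $\pm(1,0)$, we may take $p\ne0$. By (a), $V(p,0)<V(2p,0)$. Hence $2p$ lies outside the disc, that is, $\|p\|>4h^2$.

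Let $z\in Z^2$ satisfy $\|z-p\|\le3h^2$. Then $z\ne2p$, and $z$ is the midpoint of $2p$ and $z'=2(z-p)$, where $\|z'\|\le6h^2$. The states $(z,2p)$, $(z',2p)$ and $(2p,2p)$ are pairwise compatible, so (a) gives $V(z,2p)<V(z',2p)$. Combining this with (4.3),

$$V(p,0)\le m(p,h^2,0)\le m(p,3h^2,2p)<m(0,6h^2,2p)\le m(0,8h^2,0)=V(p,0).$$

This contradiction shows that $n<Q^{28}$. By (3.1) and $\kappa\le n^{1/30}$, it follows that

$$n^{1/15}<C_1^{28}e^{8960k/\kappa}.$$

Thus $k$ is at least an absolute constant times $\kappa\ln n$ once $n$ exceeds an absolute constant. For the remaining $n$ the product $\kappa\ln n$ is bounded, and $k\ge1$ suffices. $\square$

## 5. Sharpness of the Bounds

Both orders in Theorem 2.2 are attained by procedures that solve the NCP approximately each time a value is requested.

**5.1 Proposition** Let $n\ge2$ and $\kappa\ge2$.

(i) A deterministic procedure of cost $O(\kappa)$ satisfies (2.1).

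(ii) There is a randomized procedure of cost $O(\kappa\ln n)$ whose $\Phi_F$ is, for every seed, differentiable and strongly convex with minimizer $\bar x$. It never makes more than $O(n\kappa\ln n)$ queries.

**Proof** Let $\tau=1/(2\kappa)$. One step of Tseng's method [16] is

$$p=(y-\tau F(y))_+,\qquad y'=p-\tau(F(p)-F(y)).$$

The projection inequality and strong monotonicity give $(y-y')^T(p-\bar x)\ge\tau\|p-\bar x\|^2$. Also $\|y'-p\|\le\frac12\|y-p\|$. Hence

$$\begin{aligned}\|y'-\bar x\|^2&=\|y-\bar x\|^2-\|y-p\|^2+\|y'-p\|^2-2(y-y')^T(p-\bar x)\\&\le\|y-\bar x\|^2-\tfrac34\|y-p\|^2-\tfrac1\kappa\|p-\bar x\|^2\le\big(1-\tfrac1{4\kappa}\big)\|y-\bar x\|^2 .\end{aligned}$$

So for $0<\theta\le1/4$, $O(\kappa\ln(1/\theta))$ queries compute a point $S(y)$ with $\|S(y)-\bar x\|\le\theta\|y-\bar x\|$.

(i) Take $\theta=1/4$ and $\Phi_F(x)=\|x-S(x)\|$. This value lies between $\frac34\|x-\bar x\|$ and $\frac54\|x-\bar x\|$, which implies (2.1).

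(ii) Let $\mu=1/(C_2n^2)$ with a large absolute constant $C_2\ge36$, and take $\theta=\mu/(11\sqrt n)$. Let $\omega$ be uniform on $[0,1)$.

*Approximate solutions that do not depend on $x$.* Fix $j\in Z$. For $i=0,\dots,n$, let grid $i$ be the standard partition of $R^n$ into half-open cubes of side $2^j$, shifted by $2^j(\omega+i/(n+1))$ in every coordinate. The *depth* of a point in a cube is its distance to the complement, divided by $2^j$. Call a cube with center $o$ *accepted* if $S(o)$ has depth at least $2\mu$ in it.

If a cube contains $\bar x$ or $S(o)$, then $\|o-\bar x\|\le2^j\sqrt n$, and so $\|S(o)-\bar x\|<\mu2^j$. This has two consequences:

- An accepted cube contains every point within $\mu2^j$ of $\bar x$. In particular, each grid has at most one accepted cube.
- A cube in which $\bar x$ has depth at least $3\mu$ is accepted.

Each coordinate of $\bar x$ is closer than $2^j/(2n+2)$ to a grid hyperplane for at most one $i$. So in some grid $\bar x$ has depth at least $1/(2n+2)\ge3\mu$. Take the first grid that has an accepted cube, and let $y_j=S(o)$ for that cube. Then $\|y_j-\bar x\|\le\mu2^j$.

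Given any point within $\mu2^j$ of $\bar x$, we can find $y_j$ by testing the cubes that contain this point, for $i=0,1,\dots$ in turn. At most $n+1$ tests are needed. The first test succeeds with probability at least $1-6n\mu$.

*The function.* Put $\chi_j(x)=\chi(2^{-j}\|x-y_j\|)$. Define $\Phi_F(\bar x)=0$ and

$$\Phi_F(x)=\tfrac12\sum_{j\in Z}\big(\chi_j(x)-\chi_{j-1}(x)\big)\|x-y_j\|^2\qquad(x\ne\bar x).$$

Let $t=\|x-\bar x\|>0$. The $j$th weight vanishes near $x$ unless $t/3<2^j<3t$, and the weights sum to one. Therefore

$$\Phi_F(x)-\tfrac12\|x-\bar x\|^2=\sum_j\big(\chi_j(x)-\chi_{j-1}(x)\big)\Big((\bar x-y_j)^T(x-\bar x)+\tfrac12\|\bar x-y_j\|^2\Big),$$

with at most four nonzero terms. In each term the affine factor is $O(\mu t^2)$ and has gradient $O(\mu t)$. The weight has gradient $O(1/t)$ and Hessian $O(1/t^2)$.

The sum, its gradient and its Hessian are thus $O(\mu t^2)$, $O(\mu t)$ and $O(\mu)$. So $\Phi_F$ is continuously differentiable, with $\nabla\Phi_F(\bar x)=0$. For large $C_2$ the mapping $x\mapsto\nabla\Phi_F(x)-x$ is $\frac12$-Lipschitz, and hence $\Phi_F$ is strongly convex.

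*The cost.* Compute $S(x)$ and $t'=\|x-S(x)\|$, so that $|t'-t|\le\theta t$. If $t'=0$, return zero. Otherwise at most six indices satisfy $t'/8\le2^j\le4t'$. They include every $j$ for which $y_j$ is needed, and they do not depend on $\omega$.

For these indices $\|S(x)-\bar x\|\le\theta t\le\mu2^j$, so $S(x)$ can be used to find $y_j$. Thus $6n+7$ calls of $S$ always suffice. Seven calls suffice with probability at least $1-36n\mu\ge1-1/n$. $\square$

## 6. Reformulations with Auxiliary Variables

One may hope to regain convexity by adding multipliers or other variables, as in [1, 6]. We show that this fails when the condition number is not bounded in advance. Let $\mathcal G(n)$ be the set of all $C^\infty$ mappings of $R^n$ that are strongly monotone and Lipschitz, with any constants.

**6.1 Theorem** Let $n$, $N$ and $k$ be positive integers, and let $\pi:R^N\to R^n$ be any mapping. No deterministic procedure that evaluates $F$ and its derivatives at no more than $k$ points per value computes, for every $F\in\mathcal G(n)$, a convex function $\Phi_F:R^N\to R$ such that

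$$\pi\big(\{\xi\mid\Phi_F(\xi)\le0\}\big)=\{\bar x\}.$$

By taking maxima, the theorem covers finite systems of real-valued convex inequalities. It therefore also covers convex programs of this kind whose optimal value is known to be zero.

**Proof** Suppose such a procedure exists. Replacing $\Phi_F$ by its positive part, we may assume $\Phi_F\ge0$. By considering mappings $(f(y_1),y_2,\dots,y_n)$, we may assume $n=1$.

*Step 1: A family of problems.* For $i\ge1$ let $r_i=4^{-i}$ and $\theta_i=4^{-i^2}/10$. For a binary sequence $(e_i)$ put

$$s_i=1+\sum_{j<i}e_j\theta_j,\qquad s=\lim s_i,\qquad f_s(y)=y-1-\sum_{i\ge1}e_i\theta_i\,\chi\big(|y-s_i|/r_i\big).$$

Different sequences give different numbers $s$. The series converges uniformly with all its derivatives, and $\frac12\le f_s'\le\frac32$. So $f_s\in\mathcal G(1)$.

Since $|s-s_i|\le r_i/5$, each cutoff equals one near $s$. Hence $f_s(s)=0$, $f_s'(s)=1$, and all higher derivatives vanish at $s$. In particular, $s$ solves the NCP for $f_s$. Outside the interval $J_i=[s_i-2r_i,s_i+2r_i]$, the function $f_s$ depends only on $e_1,\dots,e_{i-1}$.

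For each $s$ choose a zero $\xi_s$ of $\Phi_{f_s}$, so that $\pi(\xi_s)=s$. The intervals $J_i$ shrink to $s$. So for some $i$ the computation of $\Phi_{f_s}(\xi_s)$ queries no point of $J_i$ except possibly $s$.

There are only countably many choices of $(i,e_1,\dots,e_{i-1})$. One of them therefore serves an uncountable set $A$ of numbers $s$. Let $s^-$ and $s^+$ correspond to this prefix followed by all zeros and by all ones, respectively. Remove these two numbers from $A$, so that $A\subset(s^-,s^+)$.

*Step 2: Answers that reveal only a comparison.* For $s\in A$, answer a query $y$ with the value and derivatives at $y$ of

- $f_{s^+}$ if $y<s$;
- the function $x\mapsto x-s$ if $y=s$;
- $f_{s^-}$ if $y>s$.

The reported values increase strictly with $y$, and the reported first derivatives are positive. Hence any finite list of these answers is produced by some $f\in\mathcal G(1)$ with $f(s)=0$. To obtain $f$, use the stated functions near the query points and near $s$, join the pieces by smooth arcs of positive slope, and make $f$ affine far out.

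Let $\Psi_s(\xi)$ be the output of the procedure at $\xi$ under these answers. It has four properties.

1. $\Psi_s$ is convex, and hence continuous. Indeed, each convexity inequality involves only three runs, and one $f\in\mathcal G(1)$ reproduces all three.
2. $\Psi_s(\xi_s)=0$, because at $s$ and outside $J_i$ the answers are those of $f_s$.
3. $\Psi_s(\xi_{s'})>0$ for $s'\in A$ with $s'\ne s$. Indeed, that run is reproduced by some $f$ with solution $s$, whereas $\pi(\xi_{s'})=s'$.
4. For fixed $\xi$, the numbers $\Psi_s(\xi)$, $s\in A$, take at most $3^k$ values. Indeed, the answer at $y$ depends on $s$ only through the sign of $y-s$.

*Step 3: Too many values at one point.* The set $\{\xi_s\mid s\in A\}$ is an uncountable subset of $R^N$. It therefore has a nonempty subset $D$ without isolated points, for example the set of its condensation points that belong to it. We construct $t_0,t_1,\dots\in A$ such that $\xi_{t_j}\in D$ and

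$$\Psi_{t_0}>\Psi_{t_1}>\dots>\Psi_{t_j}\qquad\text{at }\xi_{t_j}.$$

Choose any $\xi_{t_0}\in D$. Given $t_0,\dots,t_j$, continuity shows that these inequalities persist in a neighborhood of $\xi_{t_j}$. That neighborhood contains another point $\xi_{t_{j+1}}$ of $D$. At this point $\Psi_{t_j}>0=\Psi_{t_{j+1}}$ by properties 2 and 3, which completes the induction.

Taking $j=3^k$ contradicts property 4. $\square$

**6.2 Remark** The uniform bound $k$ is essential in Theorem 6.1. Let $F$ be continuous and monotone, and let $p_1,p_2,\dots$ be dense in $R^n_+$. Consider this discrete form of the dual gap function:

$$\max\Big\{\|(-x)_+\|,\ \sup_i\frac{2^{-i}F(p_i)^T(x-p_i)}{(1+\|F(p_i)\|)(1+\|p_i\|)}\Big\}.$$

It is convex. It vanishes exactly at the solutions, by Minty's lemma that $x\ge0$ is a solution if and only if $F(p)^T(x-p)\le0$ for all $p\ge0$. One evaluation of $F$ recognizes a solution. At any other point the value is positive, while the $i$th term is at most $2^{-i}(1+\|x\|)$. So finitely many evaluations determine the value.

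## 7. Concluding Remarks

For strongly monotone problems, the implicit Lagrangian removes all spurious stationary points with one evaluation of $F$. Convexity is much more expensive. When $n\ge\kappa^{30}$, a convex or pseudoconvex reformulation in the original variables costs order $\kappa\ln n$ evaluations per value. Up to a constant factor, nothing is cheaper than solving the problem approximately and rounding at random.

These results concern exact function values and mappings accessed only through evaluations. They do not restrict reformulations that use known structure of $F$, such as those in [1, 6, 13]. Two questions are not settled here.

**7.1 Question:** What is the least cost of a *deterministic* convex reformulation? For $n\ge\kappa^{30}$, our bounds place it between the orders $\kappa\ln n$ and $n\kappa\ln n$.

**7.2 Question:** When $\kappa$ is known, can auxiliary variables reduce the cost below order $\kappa\ln n$?
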